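\documentclass[a4paper,12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newenvironment{proof}{\noindent {\bf Proof:}}{\hfill $\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vol}{\mathrm{vol}\:}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\Var}{\mathrm{Var}\,}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}

\title{\bf Deterministic volume approximation in quasi-polynomial time for a class of convex semialgebraic sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $g$ be a polynomial of fixed degree which is a sum of convex univariate polynomials of linear forms and of powers of nonnegative quadratics. Suppose that $K=\{x\in\R^n : g(x)\le 1\}$ lies between two given balls. Sections of $\ell_k$ balls with $k$ even are examples. We show that the volume of $K$ can be approximated within a factor $1+\eps$ in deterministic time $\exp(\log^{O(1)}(s/\eps))$, where $s$ is the bit size of the input and the dimension $n$ is not fixed. The method is a moment-sum-of-squares hierarchy with Stokes constraints, lifted by auxiliary Gaussian variables. For these polynomials, after an affine normalization and a small quadratic regularization, we prove that a relaxation order polylogarithmic in $n/\eps$ gives accuracy $\eps$.
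\end{abstract}

\section{Introduction}

The moment-sum-of-squares hierarchy of \cite{hls09} gives deterministic bounds on the volume of a semialgebraic set. Korda and Henrion \cite{kh18} proved the first convergence rate for it. They closed their note by pointing out that the size of the relaxations is polynomial in the degree, with the dimension as exponent. Their rate has since been improved to an algebraic one \cite{stl24}, and to an exponential one for sublevel sets of quasi-homogeneous polynomials \cite{hl26}. These rates concern the additive error for a fixed set. They do not provide a small relative error at a cost subexponential in the dimension $n$.

For convex bodies, a factor $1+\eps$ is achievable in randomized polynomial time \cite{dfk91}. This is impossible deterministically if the body is given by a membership oracle \cite{bf87}. In that model, a factor $(1+\eps)^n$ for symmetric bodies is obtained in time $(1+1/\eps)^{O(n)}$ in \cite{dv13}. Whether randomness can be removed for explicitly described bodies is a long-standing question. Quasi-polynomial deterministic integration is known under weak interaction assumptions, see e.g.\ \cite{gs24}. In this note we obtain a quasi-polynomial deterministic algorithm for an affinely invariant class of bodies, with no assumption of sparsity, weak interaction or good conditioning.

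Fix an integer $k\ge2$. Given $n\ge 2$ and a polynomial $g\in\mathbb{Q}[x]$ of degree at most $k$, we want to approximate the volume of
\[
K:=\{x\in\R^n : g(x)\le 1\}.
\]

\begin{assumption}\label{ass:class}
The polynomial is a finite sum of terms of degree at most $k$, each of which has one of the following forms:
\begin{itemize}
\item[(a)] $\phi(a^Tx)$, where $a\in\R^n$ and $\phi$ is a convex univariate polynomial;
\item[(b)] $q(x)^j$, where $j\in\mathbb N$ and $q$ is a nonnegative polynomial of degree at most two.
\end{itemize}
\end{assumption}

The decomposition need not be known. The class is a convex cone which contains the convex quadratics and is invariant under affine changes of variables. It includes $\sum_i(a_i^Tx-b_i)^k$ and $\sum_i|A_ix-b_i|^k$ for even $k$, where $|\cdot|$ is the Euclidean norm. As in \cite{kh18}, we place $K$ in the unit ball $B_n$ with the origin in its interior.

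\begin{assumption}\label{ass:balls}
An integer $r\geq 1$ is given such that $r^{-1}B_n\subset K\subset B_n$.
\end{assumption}

Let $s\ge n$ be the bit size of $(g,r)$. Our main result, Theorem~\ref{thm:main}, states that under these two assumptions $\vol K$ can be computed within a factor $1+\eps$ in deterministic time $\exp(\log^{O(1)}(s/\eps))$. To the best of our knowledge, no deterministic algorithm subexponential in $n$ was known for this task, even for $g=\sum_i(a_i^Tx)^4$.

Let us describe the hierarchy behind this result. In Section~\ref{sec:vol} the volume is reduced to the first two moments of probability measures
\[
d\mu = e^{-U(x)}dx\Big/\int e^{-U},
\]
where $U$ is a convex polynomial of degree at most $k$ with $e^{-U}$ integrable. The measure $\mu$ is invariant for the Langevin equation. We feed the Brownian motion $W$ which drives this equation into a chain of $m$ linear filters:
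\begin{equation}\label{eq:sde}
dX_t=-\tfrac12\nabla U(X_t)\,dt+dW_t,\qquad
d\xi_l=-\Big(\tfrac12\xi_l+\sum_{l'<l}\xi_{l'}\Big)dt+dW_t ,
\end{equation}
where $\xi=(\xi_0,\ldots,\xi_{m-1})\in\R^{nm}$. The generator of (\ref{eq:sde}) is
\[
\cL:=\tfrac12\sum_{i=1}^n\Big(\partial_{x_i}+\sum_l\partial_{\xi_{l,i}}\Big)^2-\tfrac12\nabla U(x)^T\nabla_x-\sum_l\Big(\tfrac12\xi_l+\sum_{l'<l}\xi_{l'}\Big)^T\nabla_{\xi_l}.
\]
Let $\Lambda$ be an upper bound on $\int(|x|^2+|\nabla U|^2)\,d\mu$. For a quadratic $f\in\R[x]$ and an order $d\ge k$, take $m:=2^d$ and consider the semidefinite program
\begin{equation}\label{opt:mom}
\begin{array}{rcll}
v_d^+(f) & := & \sup\limits_{\ell} & \ell(f)\\
&& \mathrm{s.t.} & \ell(1)=1,\quad \ell(|x|^2+|\nabla U|^2)\le\Lambda,\\
&&& \ell(p^2)\ge0 \ \text{ for all } p\in\R[x,\xi]_d,\\
&&& \ell(\cL p)=0 \ \text{ for all } p\in\R[x,\xi]_{2d-k},
\end{array}
\end{equation}
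where $\ell$ is a linear functional on the space $\R[x,\xi]_{2d}$ of polynomials of degree at most $2d$. Let $v_d^-(f)$ be the corresponding infimum. The stationary law of (\ref{eq:sde}) is feasible, so
\[
v_d^-(f)\le v_{d+1}^-(f)\le\int f\,d\mu\le v_{d+1}^+(f)\le v_d^+(f).
\]

Without the variables $\xi$, the equations in (\ref{opt:mom}) are Stokes constraints \cite{l17,tlh23}, and the program is the usual relaxation for stationary averages of a diffusion \cite{kosb16}. The filters are the Laguerre network of Wiener \cite{w58}. Their purpose is the following. We will show that $X_t$ is very close to a low-degree polynomial $T(\xi)$ of the filter outputs. Convexity then forces \emph{every} feasible $\ell$ to concentrate near the graph $x=T(\xi)$, and the moments of $\xi$ are known. Section~\ref{sec:rate} turns this into a convergence rate, and Section~\ref{sec:vol} applies the rate to the volume.

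\section{Convergence rate}\label{sec:rate}

The letters $C$ and $c$ denote positive constants which depend only on $k$ and may change from line to line. We write $|\cdot|$ for Euclidean and Hilbert--Schmidt norms and $\|\cdot\|$ for operator norms. For a random scalar, vector or operator $A$ we put $\|A\|_p:=(\E\|A\|^p)^{1/p}$. Throughout this section $X$ has law $\mu$ and covariance $\Sigma$, the vector $G$ is an independent standard Gaussian, and $H:=\nabla^2U$. We call $U$ \emph{SOS-convex} if $(\nabla U(x)-\nabla U(y))^T(x-y)$ is a sum of squares in $(x,y)$.

We begin with three known properties of log-concave measures.

\begin{theorem}[\cite{cw01,k23,fmw16}]\label{thm:logc}
Let $Y$ have a density $e^{-\psi}$ on $\R^n$, $n\geq 2$, with $\psi$ convex.
\begin{itemize}
\item[(i)] For every nonzero polynomial $w$ of degree at most $k$, all $p\ge1$ and all $\delta>0$,
\[
\|w(Y)\|_p\le Cp^k\|w(Y)\|_1,\qquad \mathbb P\big(|w(Y)|\le\delta\|w(Y)\|_1\big)\le C\delta^{1/k}.
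\]
\item[(ii)] For every smooth $f$ we have $\Var f(Y)\le C\log n\,\|\mathrm{Cov}\,Y\|\;\E|\nabla f(Y)|^2$.
\item[(iii)] $\Var\psi(Y)\le n$.
\end{itemize}
\end{theorem}

We also use standard Gaussian analysis \cite{n06}. A square integrable function of $W$ has a chaos expansion $f=\sum_{i\ge0}f_i$. Its Malliavin derivatives satisfy
\begin{equation}\label{eq:chaos}
\E|\cD^jf|^2=\sum_i i(i-1)\cdots(i-j+1)\,\|f_i\|_2^2 .
\end{equation}
For complex $w$ with $|w|<1$ let $P_wf:=\sum_iw^if_i$.

\begin{theorem}[\cite{e89}]\label{thm:lens}
For $p\ge2$, the operator $P_w$ is a contraction of $L^p$ whenever $\big|\arg\frac{1-w}{1+w}\big|\le\arccos(1-2/p)$.
\end{theorem}

The rate will be expressed through the \emph{condition number} of $U$. This is the smallest $\kappa\ge2$ such that
\begin{equation}\label{eq:kappa}
\Var f(X)\le\kappa\,\E|\nabla f(X)|^2\qquad\text{and}\qquad \|H(X+tG)\|_p\le\kappa\,p^k
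\end{equation}
for all smooth $f$, all $p\ge1$ and all $t\in[0,1]$. Under Assumption~\ref{ass:class}, a linear change of variables always makes $\kappa$ polylogarithmic.

\begin{lemma}\label{lem:cond}
Let $U$ satisfy Assumption~\ref{ass:class}. Then $U$ is SOS-convex. If moreover $\frac12I\preceq\Sigma\preceq2I$, then $\kappa\le C\log^{2k}n$.
\end{lemma}
\begin{proof}
The Hessians of the two types of terms are $\phi''(a^Tx)aa^T$ and $jq^{j-1}\nabla^2q+j(j-1)q^{j-2}\nabla q\nabla q^T$. Since $\phi''$ and $q$ are sums of squares, so is $u^TH(x)u$ as a polynomial in $(x,u)$. Integration along a segment gives SOS-convexity. Nonnegativity of $q$ implies $\nabla q\nabla q^T\preceq2q\nabla^2q$. Hence
\begin{equation}\label{eq:sep}
\sum_iw_i(x)A_i\preceq H(x)\preceq k\sum_iw_i(x)A_i ,
\end{equation}
where the $A_i\succeq0$ are constant and each $w_i$ is a positive multiple of $\phi''(a^Tx)$ or of $q^{j-1}$. We drop the zero terms and normalize so that $\E w_i(X)=1$. The matrix $J:=\sum_iA_i$ is invertible because $e^{-U}$ is integrable.

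We first show that
\begin{equation}\label{eq:revCR}
\Sigma\preceq C\log^kn\;J^{-1}.
\end{equation}
This statement is invariant under linear changes of variables, so we may prove it assuming $J=I$. Let $\sigma^2:=\|\Sigma\|$, with unit eigenvector $u$. By Theorem~\ref{thm:logc}(ii), the Poincar\'e constant of $\mu$ is at most $\alpha\sigma^2$ with $\alpha=C\log n$. By Theorem~\ref{thm:logc}(i), we have $\mathbb P(w_i(X)<\delta)\le1/(4\alpha)$ for all $i$ with $\delta=c\log^{-k}n$.

Let $\Delta_U:=\Delta-\nabla U^T\nabla$, let $f$ be smooth and compactly supported, and put $V:=\nabla f$. Bochner's formula and the Poincar\'e inequality give
\[
\E\,V^THV\le\|\Delta_Uf\|_2^2,\qquad \E|V|^2\le\alpha\sigma^2\|\Delta_Uf\|_2^2 .
\]
Split each term of $\E\,u^TV=\sum_i\E\,u^TA_iV$ according to whether $w_i\ge\delta$. The Cauchy--Schwarz inequality yields
\begin{align*}
|\E\,u^TV|&\le\Big(\delta^{-1}\sum_i\E\,w_iV^TA_iV\Big)^{1/2}+\|V\|_2\Big(\sum_iu^TA_iu\;\mathbb P(w_i<\delta)\Big)^{1/2}\\
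&\le(\delta^{-1/2}+\sigma/2)\,\|\Delta_Uf\|_2 .
\end{align*}
On the other hand, $\E\,u^TV=-\E[u^T(X-\E X)\,\Delta_Uf]$. The functions $\Delta_Uf$ are dense among the mean-zero functions of $L^2(\mu)$, see \cite{cfm04}. Therefore $\sigma\le\delta^{-1/2}+\sigma/2$, which is (\ref{eq:revCR}). In the original coordinates we obtain $\|J\|\le C\log^kn$.

Next we check that $\E w_i(X+tG)\le C$ for $t\in[0,1]$. In case (a), let $y$ be the standardization of $a^TX$. Its density is log-concave, hence at least $c$ on $[-c,c]$. So $w_i$ has bounded coefficients as a polynomial in $y$. The claim follows because $\Var(a^TX)\ge|a|^2/2$. In case (b), we have $\E q(X)\ge\frac14\tr\nabla^2q$, so $\E q(X+tG)\le3\,\E q(X)$. The claim follows from Theorem~\ref{thm:logc}(i), applied to the log-concave vector $X+tG$, and from Jensen's inequality.

Finally let $\tilde A_i:=J^{-1/2}A_iJ^{-1/2}$, so that $\sum_i\tilde A_i=I$. Jensen's inequality applied along a top eigenvector gives $\|\sum_iw_i\tilde A_i\|^p\le\sum_iw_i^p\,\tr\tilde A_i$. By (\ref{eq:sep}) and Theorem~\ref{thm:logc}(i) we get $\|H(X+tG)\|_p\le C\|J\|\,n^{1/p}p^k$. We conclude by replacing $p$ with $p+\log n$ and using Theorem~\ref{thm:logc}(ii).
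\end{proof}

Assumption~\ref{ass:class} is not needed in the rest of this section. View $\nabla^{l+1}U(x)$ as an operator from $(\R^n)^{\otimes l}$ to $\R^n$, and let
\[
N(x):=\max_{1\le l<k}\|\nabla^{l+1}U(x)\|.
\]

\begin{lemma}\label{lem:tensor}
For all $p\ge2$ we have $\|N(X)\|_p\le C\kappa p^k$.
\end{lemma}
\begin{proof}
A polynomial map $F$ satisfies the Parseval identity $\sum_j|\E\nabla^jF(G)|^2/j!=\E|F(G)|^2$. Apply it to $F(z)=H(x+tz)u$ and take the supremum over unit vectors $u$. This gives
\[
t^{l-1}\,\|\E\nabla^{l+1}U(x+tG)\|\le C\big(\E\|H(x+tG)\|^2\big)^{1/2}.
\]
The tensor $\E\nabla^{l+1}U(x+tG)$ is a polynomial in $t$ of degree less than $k$. Its value at $t=0$ is a fixed linear combination of its values at $t=1/k,2/k,\ldots,1$. Now set $x=X$ and use (\ref{eq:kappa}).
\end{proof}

Let $(X_t)_{t\in\R}$ be the stationary solution of the first equation in (\ref{eq:sde}). For $t\ge\tau$ define the linearized flow by
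\[
\partial_t\Phi(t,\tau)=-\tfrac12H(X_t)\Phi(t,\tau),\qquad\Phi(\tau,\tau)=I .
\]
Convexity gives $\|\Phi\|\le1$. The flow also decays, although $H$ may be singular.

\begin{lemma}\label{lem:decay}
For all $p\ge2$ we have $\E\|\Phi(t,\tau)\|^p\le\min\{1,\,n\,e^{-c(t-\tau)/\kappa^5}\}$.
\end{lemma}
\begin{proof}
Let $H_R$ equal $H$ where $\|H\|\le R$ and zero elsewhere. The Cram\'er--Rao inequality gives $\E H\succeq\Sigma^{-1}\succeq I/\kappa$. With $R_0:=2\kappa\,\E\|H\|^2\le C\kappa^3$ it follows that $\E H_{R_0}\succeq I/(2\kappa)$. For a vector field $V$ with mean $u$ and for $R\ge R_0$ we deduce
\[
\frac{|u|^2}{2\kappa}\le2\,\E\,V^TH_RV+2R_0\,\E|V-u|^2 .
\]
Together with the Poincar\'e inequality, this gives
\begin{equation}\label{eq:gap}
\E|V|^2\le C\kappa^5\,\E\big(|\nabla V|^2+V^TH_RV\big).
\end{equation}

Let $\Phi_R$ be the flow obtained with $H_R$ in place of $H$, along the same process $X_t$. By the Feynman--Kac formula, the operators
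\[
(Q_tM)(x):=\E\big[\Phi_R(t,0)^TM(X_t)\Phi_R(t,0)\mid X_0=x\big]
\]
form a semigroup on $L^2(\mu;\R^{n\times n})$ with self-adjoint generator $M\mapsto\frac12(\Delta_UM-H_RM-MH_R)$. By (\ref{eq:gap}) applied to the columns of $M$, the spectrum of this generator lies below $-c/\kappa^5$. Hence $\E|\Phi_R(t,0)|^2=\E\,\tr(Q_tI)(X)\le ne^{-ct/\kappa^5}$. Let $R\to\infty$ and use stationarity and $\|\Phi\|\le1$.
\end{proof}

We now bound the derivatives of $X_0$ with respect to the noise. They expand over trees, as in stochastic quantization \cite{pw81}. Operator norms multiply along a tree, so no power of $n$ is lost at its vertices.

\begin{lemma}\label{lem:deriv}
Suppose that $H\succeq\rho I$ for some $\rho>0$. Then $X_0$ is a function of the past increments of $W$, and its Malliavin derivative at time $-t$ is $\Phi(0,-t)$. Moreover, for all integers $j\ge\log n$,
\[
\E|\cD^jX_0|^2\le(\kappa j)^{Cj}.
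\]
\end{lemma}
\begin{proof}
Fix $t_0<0$. For fixed $X_{t_0}$ and $t\geq t_0$, the vector $X_t$ is a smooth function of the noise on $[t_0,t]$. Let $Y_t^{(i)}$ be its $i$-th derivative, viewed as an operator from $L^2(\R;\R^n)^{\otimes i}$ to $\R^n$. Then $Y_t^{(1)}h=\int_{t_0}^t\Phi(t,\tau)h(\tau)\,d\tau$. For $i\ge2$ the Fa\`a di Bruno formula gives
\begin{equation}\label{eq:faa}
Y_t^{(i)}=-\frac12\sum_\pi\int_{t_0}^t\Phi(t,\tau)\,\nabla^{|\pi|+1}U(X_\tau)\bigotimes_{b\in\pi}Y_\tau^{(|b|)}\,d\tau ,
\end{equation}
where $\pi$ runs over the partitions of $\{1,\ldots,i\}$ into at least two blocks.

Put $p:=4j$ and $y_i:=\sup_t\|Y_t^{(i)}\|_{p/(2i-1)}$ for $i\le j$. By Lemmas~\ref{lem:tensor} and~\ref{lem:decay},
\[
\Gamma:=1+\big(1+\|N(X)\|_{2p}\big)\int_0^\infty\|\Phi(t,0)\|_{2p}\,dt\le C\kappa^6j^{k+1}.
\]
Since $\|Y_t^{(1)}\|^2\le\int\|\Phi(t,\tau)\|^2d\tau$, we have $y_1\le\Gamma$. Each partition in (\ref{eq:faa}) satisfies $1+\sum_b(2|b|-1)\le2i-1$. H\"older's inequality therefore gives $y_i\le\Gamma\sum_\pi\prod_by_{|b|}$.

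By induction $y_i\le n_i\Gamma^{2i-1}$, where $n_i$ is the number of rooted trees with $i$ labelled leaves in which every inner vertex has at least two children. Such a tree has fewer than $2i$ vertices, so $n_i\le(2i)^{2i}$. As $Y_0^{(j)}$ has rank at most $n\le e^j$, we obtain $\E|Y_0^{(j)}|^2\le ny_j^2\le(\kappa j)^{Cj}$.

This bound survives averaging over $X_{t_0}$, which is independent of the later noise. Two solutions driven by the same noise approach each other at rate $\rho/2$. Hence the average of $X_0$ over $X_{t_0}$ converges to $X_0$ in $L^2$ as $t_0\to-\infty$. The bound passes to the limit by (\ref{eq:chaos}). The formula for $\cD X_0$ passes to the limit by Lemma~\ref{lem:decay} and martingale convergence.
\end{proof}

Let $L_l$ be the Laguerre polynomials. The functions $e_l(t):=e^{-t/2}L_l(t)$ form an orthonormal basis of $L^2(0,\infty)$, with $e_l(0)=1$ and $e_l'=-\frac12e_l-\sum_{l'<l}e_{l'}$. So the stationary filter outputs at time zero are
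\[
\xi_l=\int_{-\infty}^0e_l(-t)\,dW_t ,
\]
and they are independent standard Gaussian vectors. From now on $X:=X_0$. Note that $n=\E\,X^T\nabla U(X)\le\Lambda/2$.

The next lemma is the key approximation result. An $L^2$ bound on $X-T$ would not control $\nabla U(T)$, so we approximate in $L^p$. For this we use Theorem~\ref{thm:lens} and a conformal map, an idea taken from \cite{ei20}.

\begin{lemma}\label{lem:approx}
Suppose that $H\succeq\rho I$ for some $\rho>0$, and let $0<\eta<1$. If $D\ge(\kappa\log(\Lambda/\eta))^C$ and $m\ge(\kappa\Lambda/\eta)^C$, then there is a polynomial map $T=T(\xi_0,\ldots,\xi_{m-1})$ of degree at most $D$ such that
\[
\|X-T\|_2\le\eta,\qquad\|\nabla U(X)-\nabla U(T)\|_2\le\eta .
\]
\end{lemma}
\begin{proof}
Let $p:=4k$. Taylor's formula gives $|\nabla U(T)-\nabla U(X)|\le N(X)\sum_{l=1}^{k-1}|T-X|^l$. By Lemma~\ref{lem:tensor} it is enough to approximate each coordinate $f$ of $X$ in $L^p$ within $c\eta/(\kappa n)$. We will use
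\begin{equation}\label{eq:interp}
\|f\|_{2p}\le C\sqrt\Lambda,\qquad\|\cdot\|_p\le\|\cdot\|_2^{1/(p-1)}\,\|\cdot\|_{2p}^{(p-2)/(p-1)} .
\end{equation}

\emph{Smoothing.} Let $j\ge\log n$ and $0<t<1$. The operator $(I-P_{1-t})^j$ multiplies $f_i$ by a number in $[0,(ti)^j]$. Also $i^{2j}\le(4j)^{2j}+4^j\,i(i-1)\cdots(i-2j+1)$. So (\ref{eq:chaos}), Lemma~\ref{lem:deriv} and Theorem~\ref{thm:lens} give
\[
\|(I-P_{1-t})^jf\|_2\le\sqrt\Lambda\,\big(t(\kappa j)^C\big)^j,\qquad\|(I-P_{1-t})^jf\|_{2p}\le C2^j\sqrt\Lambda .
\]
Take $t:=(\kappa j)^{-C'}$ with $C'$ large. By (\ref{eq:interp}) the $L^p$ norm is then at most $C\sqrt\Lambda\,e^{-j}$. Expanding the power shows that $f-(I-P_{1-t})^jf=P_{1-t}h$ with $\|h\|_p\le C2^j\sqrt\Lambda$.

\emph{Truncating the degree.} Let $\theta:=\frac2\pi\arccos(1-2/p)$, and define $\varphi$ on the unit disc by
\[
\frac{1-\varphi(\zeta)}{1+\varphi(\zeta)}=\Big(\frac{1-\zeta}{1+\zeta}\Big)^\theta .
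\]
By Theorem~\ref{thm:lens}, the map $\zeta\mapsto P_{\varphi(\zeta)}h$ is bounded by $\|h\|_p$ in $L^p$. It is holomorphic in $L^2$, hence also in $L^p$. Its Taylor coefficients therefore have $L^p$ norm at most $\|h\|_p$. Since $\varphi(0)=0$, the $i$-th coefficient is a real linear combination of the chaos components $h_0,\ldots,h_i$.

We have $1-t=\varphi(\zeta)$ for some $0<\zeta\le1-(t/2)^{1/\theta}$. Truncating the Taylor series at order $D$ costs at most $\|h\|_p\,\zeta^D/(1-\zeta)$. For $D\ge(\kappa j)^{C}$ we thus obtain $\tilde f$ of chaos degree at most $D$ with $\|f-\tilde f\|_p\le C\sqrt\Lambda\,e^{-j}$.

\emph{Truncating the number of variables.} Let $\Psi(t):=\Phi(0,-t)$, so that $\Psi'=-\frac12\Psi H(X_{-t})$. By Lemma~\ref{lem:deriv}, $X$ is a function of $(\xi_l)_{l\ge0}$, and its Jacobian with respect to $\xi_l$ is $\Psi_l:=\int_0^\infty\Psi e_l\,dt$. The Laguerre equation $(te^{-t}L_l')'=-le^{-t}L_l$ and Bessel's inequality give
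\[
\sum_ll\,\E|\Psi_l|^2\le\E\int_0^\infty t\,|\Psi'+\Psi/2|^2dt\le(\kappa n)^C,
\]
where the last step uses Lemma~\ref{lem:decay} and (\ref{eq:kappa}). Apply the Gaussian Poincar\'e inequality in the variables $\xi_l$ with $l\ge m$. We get $\|f-\E[f\mid\xi]\|_2^2\le(\kappa n)^C/m$, where $\xi=(\xi_0,\ldots,\xi_{m-1})$.

Now $\E[\tilde f\mid\xi]$ is a polynomial in $\xi$ of degree at most $D$. Conditional expectation contracts $L^p$, so (\ref{eq:interp}) gives
\[
\|f-\E[\tilde f\mid\xi]\|_p\le C\sqrt\Lambda\,\Big(e^{-j}+\big((\kappa n)^C/m\big)^{c}\Big).
\]
Taking $j:=\lceil C\log(\kappa\Lambda/\eta)\rceil$ completes the proof.
\end{proof}

We can now bound the error of the hierarchy.

\begin{theorem}\label{thm:rate}
Let $U$ have degree at most $k$ and condition number $\kappa$. Suppose that $U-\frac\rho2|x|^2$ is SOS-convex for some $\rho\in(0,1]$. Let $f$ be a monomial in $x$ of degree at most two, and let $\eps\in(0,1)$. Then $v_d^+(f)-v_d^-(f)\le\eps$ whenever
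\[
d\ge\Big(\kappa\log\frac{\Lambda}{\rho\,\eps}\Big)^C .
\]
\end{theorem}
\begin{proof}
Let $\eta:=c_0\rho\,\eps^2\Lambda^{-3/2}$ with $c_0$ small. By the assumption on $d$, Lemma~\ref{lem:approx} applies with $m=2^d$ and some integer $D$ such that $kD+k\le d$. Let $T$ be the resulting map. Let $\ell$ be any feasible point of (\ref{opt:mom}), and let $\ell_*$ be the one given by the stationary law.

\emph{The marginal of $\xi$.} On polynomials in $\xi$ of bounded degree, $\cL$ is triangular in a suitably ordered monomial basis. The diagonal entry of a monomial is minus half its degree. So the range of $\cL$ is a hyperplane, which must consist of the polynomials with Gaussian mean zero. Hence $\ell(p)=\E\,p(\xi)$ for every $p\in\R[\xi]_{2d-k}$.

Let $\mathcal P$ be the space of polynomial maps from $\R^{nm}$ to $\R^n$ of degree at most $kD$, with the Gaussian inner product $\langle\cdot,\cdot\rangle$. It contains $T$ and $\nabla U(T)$. Define $T_\ell,F_\ell\in\mathcal P$ by
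\[
\langle T_\ell,P\rangle=\ell(x^TP),\qquad\langle F_\ell,P\rangle=\ell(\nabla U(x)^TP)\qquad\text{for all }P\in\mathcal P .
\]
Since $\ell$ is nonnegative on $|x-T_\ell|^2+|\nabla U(x)-F_\ell|^2$, we have $\|T_\ell\|_2^2+\|F_\ell\|_2^2\le\Lambda$.

For $\ell_*$, the maps $T_*$ and $F_*$ are the orthogonal projections of $X$ and $\nabla U(X)$ onto $\mathcal P$. Therefore $T_*$ is within $\eta$ of both $X$ and $T$ in $L^2$. Likewise $F_*$ is within $\eta$ of both $\nabla U(X)$ and $\nabla U(T)$.

\emph{Two energy identities.} For $P\in\mathcal P$ let $\partial P$ be the matrix with entries $\sum_l\partial P_i/\partial\xi_{l,j}$. The product rule gives
\begin{gather*}
\cL|x|^2=n-x^T\nabla U,\qquad\cL|P|^2=2P^T\cL P+|\partial P|^2,\\
\cL(x^TP)=-\tfrac12\nabla U^TP+x^T\cL P+\tr\partial P .
\end{gather*}
Applying $\ell$, we find $\ell(x^T\nabla U)=n$, next $2\langle P,\cL P\rangle=-\E|\partial P|^2$, and finally
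\begin{equation}\label{eq:weak}
\langle F_\ell,P\rangle=2\langle T_\ell,\cL P\rangle+2\,\E\,\tr\partial P .
\end{equation}
Put $S_\ell:=\partial T_\ell-I$. First take $P=T_\ell$ in (\ref{eq:weak}). Then subtract the equations (\ref{eq:weak}) for $\ell$ and $\ell_*$, and take $P=T_\ell-T_*$. This yields
\begin{equation}\label{eq:energy}
n-\langle F_\ell,T_\ell\rangle=\E|S_\ell|^2,\qquad\langle F_\ell-F_*,T_\ell-T_*\rangle=-\E|S_\ell-S_*|^2 .
\end{equation}
The first identity shows that $\E|S_\ell|^2\le n+\Lambda/2\le\Lambda$. For $\ell_*$ it shows that
\[
\E|S_*|^2=\E\,(\nabla U(X)-F_*)^T(X-T_*)\le\eta^2 .
\]

\emph{Concentration near the graph.} By SOS-convexity, the polynomial
\[
(\nabla U(x)-\nabla U(T))^T(x-T)-\rho|x-T|^2
\]
is a sum of squares in $(x,\xi)$ of degree at most $kD$. Using (\ref{eq:energy}) we obtain
\begin{align*}
\rho\,\ell(|x-T|^2)&\le n-\langle F_\ell,T\rangle-\langle\nabla U(T),T_\ell\rangle+\langle\nabla U(T),T\rangle\\
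&=n-\langle F_\ell,T_\ell\rangle+\langle F_\ell-\nabla U(T),T_\ell-T\rangle\\
&\le\E|S_\ell|^2-\E|S_\ell-S_*|^2+5\sqrt\Lambda\,\eta\\
&\le2\,\E\,\tr(S_\ell^TS_*)+5\sqrt\Lambda\,\eta\ \le\ 7\sqrt\Lambda\,\eta .
\end{align*}
Write $x_ix_j-T_iT_j=x_i(x_j-T_j)+(x_i-T_i)T_j$. The Cauchy--Schwarz inequality for $\ell$ gives
\[
|\ell(f)-\E f(T)|\le C\sqrt\Lambda\,\big(\sqrt\Lambda\,\eta/\rho\big)^{1/2}\le\eps/2 .
\]
The number $\E f(T)$ does not depend on $\ell$, so the theorem follows.
\end{proof}

\section{Volume approximation}\label{sec:vol}

We first compute integrals of $e^{-U}$. The change of variables required by Lemma~\ref{lem:cond} is not known in advance. As in randomized volume algorithms \cite{lv06,cv18}, we update it along a path of measures which starts near a Gaussian.

\begin{lemma}\label{lem:part}
Let $U\in\mathbb Q[x]$ have bit size $s\ge n$ and satisfy Assumption~\ref{ass:class}. Suppose that $U(0)=0$ and $U(x)\ge|x|/2-4n$ for all $x$. For $\eps\in(0,1/2)$, the integral $\int e^{-U}$ can be computed within a factor $1+\eps$ in deterministic time $\exp(\log^C(s/\eps))$.
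\end{lemma}
\begin{proof}
\emph{The path.} Let $U_\lambda:=U+\lambda|x|^2$ for $\lambda\geq 0$. Let $\mu_\lambda$ be the corresponding probability measure and $M(\lambda):=\int|x|^2d\mu_\lambda$. The function $M$ is decreasing, and
\begin{equation}\label{eq:thermo}
\log\int e^{-U}=\log\int e^{-U_{\lambda_0}}+\int_0^{\lambda_0}M(\lambda)\,d\lambda .
\end{equation}
By convexity, $n=\int x^T\nabla U_\lambda\,d\mu_\lambda\ge\int(|x|/2-4n+2\lambda|x|^2)\,d\mu_\lambda$. With Theorem~\ref{thm:logc}(i) this gives $M(\lambda)\le\min\{3n/\lambda,\,Cn^2\}$.

Choose $\lambda_0$ of order $2^{s^C}\eps^{-C}$ with $\sqrt{2\lambda_0}$ an integer. Since $|e^{-U}-1|\le e^{4n}|U|$, we have $\|e^{-U(G/\sqrt{2\lambda_0})}-1\|_2\le c\eps/n^2$. So the first term on the right of (\ref{eq:thermo}) is within $\eps/10$ of $\frac n2\log(\pi/\lambda_0)$.

Let $\delta:=(\eps/s)^{C'}$ and $\lambda_j:=\lambda_0(1+\delta)^{-j}$, and stop when $\lambda_j\le c\eps/n^2$. The integral in (\ref{eq:thermo}) is at most $(s/\eps)^C$. Its upper and lower Riemann sums on this geometric grid differ by at most $\delta(s/\eps)^C$, with $C$ independent of $C'$. For $C'$ large it is therefore enough to compute each $M(\lambda_j)$ with relative error $\delta$. The number of nodes is polynomial in $s/\eps$.

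\emph{Updating the coordinates.} We use the following stability property. Let $\nu$ be log-concave, and let $\nu'$ be the probability measure proportional to $e^{-\chi}\nu$, where $\chi\ge0$ and $\int\chi\,d\nu\le a\le c$. Then for every affine function $b$,
\begin{equation}\label{eq:stab}
\int b^2d\nu'=\big(1+O(\sqrt a)\big)\int b^2d\nu .
\end{equation}
Indeed, $\int(1-e^{-\chi})b^2d\nu\le(a\int b^4d\nu)^{1/2}$, and Theorem~\ref{thm:logc}(i) applies.

Say that affine coordinates $y$ are $\gamma$-adapted to $\nu$ if the second moment matrix of $(1,y)$ under $\nu$ is within $\gamma$ of the identity in operator norm. The coordinates $y=\sqrt{2\lambda_0}\,x$ are $\frac14$-adapted to $\mu_{\lambda_0}$.

Suppose that we have rational coordinates $y$ which are $\frac14$-adapted to $\mu_{\lambda_j}$. Write $U_{\lambda_j}$ in these coordinates and add $\frac\rho2|y|^2$ with $\rho:=(\delta/n)^C$. By (\ref{eq:stab}) this changes the second moment matrix by at most $c\delta$. In particular the new covariance lies between $\frac12I$ and $2I$. Lemma~\ref{lem:cond} gives $\kappa\le C\log^{2k}n$. Since $\E|\nabla U|^2=\E\,\tr H$, we may take $\Lambda=Cn\log^{2k}n$, with $C$ so large that $\Lambda$ is at least twice the quantity it bounds.

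By Theorem~\ref{thm:rate} with $d=\lceil\log^C(s/\eps)\rceil$, any feasible point of (\ref{opt:mom}) gives each entry of the second moment matrix within $c\delta/n$. As $|x|^2$ is a sum of squares of affine functions of $y$, we obtain $M(\lambda_j)$ with relative error $\delta$.

Next we compose the coordinates with an affine map, with entries of $O(\log n)$ bits, which makes them $\frac18$-adapted to $\mu_{\lambda_j}$. Apply (\ref{eq:stab}) with $\nu=\mu_{\lambda_{j+1}}$, $\chi=\delta\lambda_{j+1}|x|^2$ and $a=3n\delta$. It shows that the new coordinates are $\frac14$-adapted to $\mu_{\lambda_{j+1}}$. Their bit size stays polynomial in $s/\eps$ along the whole path.

\emph{Solving the relaxation.} Program (\ref{opt:mom}) has
\[
N_d=\binom{n(2^d+1)+2d}{2d}\le\exp(\log^C(s/\eps))
\]
unknowns. Keep its affine constraints, and only require the moment matrix of $\ell$ to be $\succeq-2^{-N'}I$, where $N':=\lceil N_ds/\eps\rceil^{C''}$. The true moments are at most $(Cd)^{Cd}$ by Theorem~\ref{thm:logc}(i), so we may restrict all unknowns to twice this range. Inside the rational affine space defined by the equations, the relaxed feasible set contains a ball of radius $2^{-CN'}$ around the true moments. The ellipsoid method \cite{gls88} finds a point of this set in time polynomial in $N'$.

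The proof of Theorem~\ref{thm:rate} uses positivity of $\ell$ only on a bounded number of sums of squares. Here we read the Cauchy--Schwarz inequality as $\ell((ta\pm b/t)^2)\ge0$, with $t$ and $1/t$ at most $(s/\eps)^C$. These sums of squares have coefficients at most $2^{(N_ds/\eps)^C}$, with $C$ independent of $C''$. The same type of bound holds for the traces of their Gram matrices. This is seen by integrating against the standard Gaussian, whose moment matrix is a positive definite integer matrix with entries at most $(2d)!$. For $C''$ large, the conclusion of Theorem~\ref{thm:rate} therefore holds for the computed point with at most twice the error.
\end{proof}

If $g$ is homogeneous of degree $k$, then $\vol K=\int e^{-g}/\Gamma(1+n/k)$. In general we have to invert a Laplace transform. Let $h$ be a convex polynomial of degree at most $k$ with compact sublevel sets and $-1\le\min h\le0$. For $\beta>0$ let $Z(\beta):=\int e^{-\beta h}$, and define
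\[
Y_\beta:=h(X)-1+E/\beta ,
\]
where $X$ has density $e^{-\beta h}/Z(\beta)$ and $E$ is an independent exponential variable of mean one. The density of $Y_\beta$ is $\varrho_\beta(y)=\beta e^{-\beta(1+y)}\,\mathrm{vol}\{h\le1+y\}/Z(\beta)$. In particular,
\begin{equation}\label{eq:laplace}
\mathrm{vol}\{h\le1\}=\frac{e^\beta Z(\beta)}{\beta}\,\varrho_\beta(0),\qquad
\E\,e^{-zY_\beta}=\frac{e^z\beta}{\beta+z}\,\frac{Z(\beta+z)}{Z(\beta)} .
\end{equation}
When $Y_\beta$ is nearly centered, a few of its moments determine $\varrho_\beta(0)$.

\begin{lemma}\label{lem:inv}
Let $\eps\in(0,1/2)$ and $L:=\log(n/\eps)$, and suppose that $n\ge CL$. The function $\beta\mapsto\E Y_\beta$ has a zero in $[cn,n+1]$, and its derivative lies in $[-(n+1)/\beta^2,0)$. Moreover, there are explicit integers $\Omega\le C\sqrt{nL}$ and $j\le CL$ such that $|\E Y_\beta|\le c/n$ implies
\begin{equation}\label{eq:inv}
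\Big|\varrho_\beta(0)-\frac1\pi\sum_{i=0}^{j-1}\frac{(-1)^i\,\Omega^{2i+1}}{(2i+1)!}\,\E Y_\beta^{2i}\Big|\le\eps\,\varrho_\beta(0),\qquad\varrho_\beta(0)\ge c .
\end{equation}
\end{lemma}
\begin{proof}
Let $x^\star$ minimize $h$, and let $V(t):=\mathrm{vol}\{h-\min h\le t\}$. Then $V(t)=\frac1n\int_{|u|=1}r_u(t)^n\,du$, where $r_u(t)$ is the radial function of this sublevel set about $x^\star$. For $t>0$ consider the univariate polynomial
\[
p(z):=\big(h(x^\star+z\,r_u(t)\,u)-\min h\big)/t .
\]
It is convex and takes values in $[0,1]$ on $[0,1]$, with $p(0)=0$ and $p(1)=1$. So its coefficients are at most $C$ in absolute value, and $1\le p'(1)\le C$. This has two consequences.

First, $cn\le tV'(t)/V(t)\le n$. Second, $r_u$ extends holomorphically to the disc $|z-t|\le ct$, where it satisfies $|r_u(z)/r_u(t)-1|\le1/2$. The function $\vartheta\mapsto\log|r_u(t+\mathrm i\vartheta t)/r_u(t)|$ is even, vanishes at zero, and has second derivative at most $C$ for $|\vartheta|\le c$. Therefore
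\begin{equation}\label{eq:sector}
|V(t+\mathrm i\vartheta t)|\le e^{Cn\vartheta^2}V(t)\qquad\text{for }|\vartheta|\le c .
\end{equation}

Let $I(\beta):=\int_0^\infty e^{-\beta t}V(t)\,dt$. Integration by parts and Theorem~\ref{thm:logc}(iii) give
\begin{align}
\beta\,(\E Y_\beta+1-\min h)&=-\beta I'(\beta)/I(\beta)\in[1+cn,\,1+n],\label{eq:mean}\\
(\log I)''(\beta)&=\Var Y_\beta\in[\beta^{-2},\,(n+1)\beta^{-2}].\label{eq:var}
\end{align}
This proves the claims on $\E Y_\beta$. Now suppose that $|\E Y_\beta|\le c/n$. Then $cn\le\beta\le2n$ by (\ref{eq:mean}). The density $\varrho_\beta$ is log-concave by the Brunn--Minkowski inequality. By (\ref{eq:var}), its standard deviation is at most $C$, and the origin is within a small fraction of a standard deviation from its mean. Hence $\varrho_\beta(0)\ge c$.

Next we bound the characteristic function. For $\omega>0$, rotate the contour in $I(\beta-\mathrm i\omega)$ to the ray through $1+\mathrm i\vartheta$, with $0\leq\vartheta\leq c$. By (\ref{eq:sector}) and (\ref{eq:mean}),
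\[
|\E\,e^{\mathrm i\omega Y_\beta}|\le2e^{Cn\vartheta^2}\,\frac{I(\beta+\omega\vartheta)}{I(\beta)}\le2e^{Cn\vartheta^2}(1+\omega\vartheta/\beta)^{-cn}.
\]
Take $\vartheta=c'\min\{1,\omega/\beta\}$ with $c'$ small. The bound becomes $2e^{-c\omega^2/n}$ for $\omega\le\beta$, and $2(1+c'\omega/\beta)^{-cn}$ for $\omega\ge\beta$. Fourier inversion then gives
\[
\Big|\varrho_\beta(0)-\E\frac{\sin\Omega Y_\beta}{\pi Y_\beta}\Big|\le Cn\big(e^{-c\Omega^2/n}+e^{-cn}\big).
\]
This is at most $\eps\varrho_\beta(0)/2$ for $\Omega=\lceil C_1\sqrt{nL}\,\rceil$ with $C_1$ large.

Finally, (\ref{eq:var}) implies $\log\E\,e^{zY_\beta}\le C(1+z^2/n)$ for $|z|\le\beta/2$. With $z=\pm\sqrt{nj}$ we get $\E Y_\beta^{2j}\le(Cj/n)^j$ for $j\le cn$. Replacing the sine by the first $j$ terms of its Taylor series thus costs at most
\[
\frac{\Omega^{2j+1}\,\E Y_\beta^{2j}}{(2j+1)!}\le\Omega\Big(\frac{C\Omega^2}{nj}\Big)^j .
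\]
This is at most $\eps\varrho_\beta(0)/2$ for $j=\lceil C_2L\rceil$ with $C_2$ large. That choice of $j$ is allowed because $n\ge CL$.
\end{proof}

We now have all the ingredients of the main result.

\begin{theorem}\label{thm:main}
For every $k$ there are a constant $C$ and a deterministic algorithm with the following property. Let $g\in\mathbb Q[x]$ have degree at most $k$, let Assumptions~\ref{ass:class} and~\ref{ass:balls} hold, and let $s\ge n$ be the bit size of $(g,r)$. Given $\eps\in(0,1/2)$, the algorithm returns rational numbers $v^-$ and $v^+$ with
\[
v^-\le\vol K\le v^+\le(1+\eps)\,v^-
\]
in at most $\exp(\log^C(s/\eps))$ bit operations.
\end{theorem}
\begin{proof}
It is enough to compute $\vol K$ with relative error $O(\eps)$. Let $L:=\log(n/\eps)$.

Suppose first that $n<CL$. The ellipsoid method \cite{gls88} finds in polynomial time an affine image of $K$ lying between $B_n$ and $2n^{3/2}B_n$. We count the points of a grid of mesh $c\eps/n^2$ in this image. This takes $(n/\eps)^{O(n)}=e^{O(L^2)}$ evaluations of $g$.

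Suppose now that $n\ge CL$. The polynomial $g$ is rational and nonconstant, and its oscillation on $r^{-1}B_n$ is at most $1-\min g$. Hence $1-\min g\ge2^{-s^C}$. So the ellipsoid method finds in polynomial time a rational $x_0$ with $g(x_0)\le(1+\min g)/2$. Put
\[
h(x):=\frac{g(x_0+x)-g(x_0)}{1-g(x_0)} .
\]
Then $h$ satisfies Assumption~\ref{ass:class}, and we have $h(0)=0$, $h\ge-1$ and $\{h\le1\}=K-x_0\subset2B_n$. Convexity gives $h(x)\ge|x|/2-2$ for all $x$. Lemma~\ref{lem:part} therefore applies to $U=\beta h$ for every rational $\beta\in[1,2n]$.

By (\ref{eq:laplace}), the quantity $\E\big((1-e^{-zY_\beta})/z\big)^i$ is an explicit combination of the ratios $Z(\beta+lz)/Z(\beta)$ for $l=0,\ldots,i$. Let $cn\le\beta\le n+1$ and $i\le CL$. By (\ref{eq:mean}) and (\ref{eq:var}) we have $\E\,e^{2|Y_\beta|}\le C$, so this quantity differs from $\E Y_\beta^i$ by at most $z\,e^{CL^2}$ when $0<iz\le1$. Take a rational $z$ of order $e^{-C'L^2}$ with $C'$ large, and use Lemma~\ref{lem:part} with accuracy $e^{-CL^3}$. This gives all these moments within $e^{-C'L^2/2}$, in time $\exp(\log^C(s/\eps))$.

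By the first part of Lemma~\ref{lem:inv}, scanning a grid of small constant mesh in $[cn,n+1]$ finds a $\beta$ with $|\E Y_\beta|\le c/n$. The coefficients in (\ref{eq:inv}) are at most $e^{CL^2}$, so we obtain $\varrho_\beta(0)$ with relative error $O(\eps)$. The first identity in (\ref{eq:laplace}) then gives $\vol K$.
\end{proof}

\begin{corollary}
Fix an even $k$. Let $A$ be a rational matrix of full column rank, with rows $a_i^T$ and bit size $s$. For $\eps\in(0,1/2)$, the volume of $\{x:\sum_i(a_i^Tx)^k\le1\}$ can be computed within a factor $1+\eps$ in deterministic time $\exp(\log^C(s/\eps))$.
\end{corollary}
\begin{proof}
The singular values of $A$ lie between $2^{-s^C}$ and $2^{s^C}$. After a dilation, Assumption~\ref{ass:balls} holds with $\log r\le s^C$.
\end{proof}

\section{Concluding remarks}

For the sets considered here, the dimension enters the exponent of the cost only through a power of its logarithm. The constant $C$ given by the proof is large, and we make no claim about practical efficiency. The rate concerns the lifted hierarchy (\ref{opt:mom}), not the hierarchy of \cite{hls09}. We do not know whether the Stokes constraints alone, without the variables $\xi$, converge equally fast.

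Assumption~\ref{ass:class} is used only through Lemma~\ref{lem:cond}. Theorem~\ref{thm:main} would therefore extend to all SOS-convex polynomials of fixed degree if their condition number were polylogarithmic whenever $\frac12I\preceq\Sigma\preceq2I$. We leave this question open. Polytopes, and more generally sets described by several inequalities, are not covered either. For them the Langevin equation involves reflection at the boundary, and Lemma~\ref{lem:deriv} does not apply.

\begin{thebibliography}{99}

\bibitem{bf87} I. B\'ar\'any, Z. F\"uredi. Computing the volume is difficult. Discrete Comput. Geom. 2, 1987.

\bibitem{cw01} A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. Math. Res. Lett. 8, 2001.

\bibitem{cfm04} D. Cordero-Erausquin, M. Fradelizi, B. Maurey. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. J. Funct. Anal. 214, 2004.

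\bibitem{cv18} B. Cousins, S. Vempala. Gaussian cooling and $O^*(n^3)$ algorithms for volume and Gaussian volume. SIAM J. Comput. 47, 2018.

\bibitem{dv13} D. Dadush, S. Vempala. Near-optimal deterministic algorithms for volume computation via M-ellipsoids. Proc. Natl. Acad. Sci. USA 110, 2013.

\bibitem{dfk91} M. Dyer, A. Frieze, R. Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. J. ACM 38, 1991.

\bibitem{e89} J. B. Epperson. The hypercontractive approach to exactly bounding an operator with complex Gaussian kernel. J. Funct. Anal. 87, 1989.

\bibitem{ei20} A. Eskenazis, P. Ivanisvili. Polynomial inequalities on the Hamming cube. Probab. Theory Related Fields 178, 2020.

\bibitem{fmw16} M. Fradelizi, M. Madiman, L. Wang. Optimal concentration of information content for log-concave densities. In High Dimensional Probability VII, Birkh\"auser, 2016.

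\bibitem{gs24} D. Gamarnik, D. Smedira. Integrating high-dimensional functions deterministically. arXiv:2402.08232, 2024.

\bibitem{gls88} M. Gr\"otschel, L. Lov\'asz, A. Schrijver. Geometric algorithms and combinatorial optimization. Springer, 1988.

\bibitem{hl26} D. Henrion, J. B. Lasserre. Volume of quasi-homogeneous sublevel sets: two linear algebra deterministic algorithms with convergence rates. arXiv:2607.29269, 2026.

\bibitem{hls09} D. Henrion, J. B. Lasserre, C. Savorgnan. Approximate volume and integration for basic semialgebraic sets. SIAM Review 51, 2009.

\bibitem{k23} B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. Ars Inveniendi Analytica, 2023.

\bibitem{kh18} M. Korda, D. Henrion. Convergence rates of moment-sum-of-squares hierarchies for volume approximation of semialgebraic sets. Optim. Lett. 12, 2018. arXiv:1612.04146.

\bibitem{kosb16} J. Kuntz, M. Ottobre, G.-B. Stan, M. Barahona. Bounding stationary averages of polynomial diffusions via semidefinite programming. SIAM J. Sci. Comput. 38, 2016.

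\bibitem{l17} J. B. Lasserre. Computing Gaussian and exponential measures of semi-algebraic sets. Adv. Appl. Math. 91, 2017.

\bibitem{lv06} L. Lov\'asz, S. Vempala. Simulated annealing in convex bodies and an $O^*(n^4)$ volume algorithm. J. Comput. System Sci. 72, 2006.

\bibitem{n06} D. Nualart. The Malliavin calculus and related topics. Second edition, Springer, 2006.

\bibitem{pw81} G. Parisi, Y.-S. Wu. Perturbation theory without gauge fixing. Scientia Sinica 24, 1981.

\bibitem{stl24} C. Schlosser, M. Tacchi, A. Lazarev. Convergence rates for the moment-SoS hierarchy. arXiv:2402.00436, 2024.

\bibitem{tlh23} M. Tacchi, J. B. Lasserre, D. Henrion. Stokes, Gibbs and volume computation of semi-algebraic sets. Discrete Comput. Geom. 69, 2023.

\bibitem{w58} N. Wiener. Nonlinear problems in random theory. MIT Press, 1958.

\end{thebibliography}

\end{document}
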